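# Data-driven linear programs for smooth nonlinear control: the exact boundedness exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**—The linear programming (LP) approach to data-driven optimal control often produces an unbounded program. We determine how much data prevents this for smooth nonlinear systems with $n$ states and $m$ inputs that evolve inside a box. The system is either deterministic with a stable, nonsingular closed loop, or driven by additive noise with a smooth positive density on a cube, in which case expectations are taken to be exact. With polynomial features of degree $k\to\infty$, a uniform objective and independent Chebyshev samples, the $q$-function LP of a policy becomes bounded at $N=k^{d_\star+o(1)}$ samples. We give $d_\star$ explicitly. In the deterministic case it depends on the closed-loop poles and the discount factor. It is always at least $n+m+m^2/2$, although the LP has only $O(k^{n+m})$ unknowns. The same exponent governs the accuracy of the optimal LP when the optimal solution is smooth and nondegenerate. For the uniform objective, it also limits the convergence order of the optimal value under any features and regularizer chosen independently of the observed costs. Finally, objectives computed from the data remove the excess: $O(k^{n+m}\log k)$ samples then suffice for every continuous system on the box.

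**Index Terms**—Approximate dynamic programming, data-driven control, linear programming, nonlinear systems, sample complexity

## I. Introduction

### A. Literature review

It has been known since Manne [1] that a Bellman equation can be solved by maximizing a linear functional over its subsolutions. To make this LP finite, one restricts the unknown to the span of $r$ features [2] and keeps $N$ of the constraints. De Farias and Van Roy bounded the error of the first step by a multiple of the best approximation error [3]. Their analysis of the second step [4] needs a bounded parameter set and a sampling law built from the optimal policy. Later variants use norm bounds or softened constraints [5]–[7].

When the LP is written for $q$-functions [8], each observed transition supplies a constraint and no model is needed [9]. Without a regularizer, however, the optimal value may be infinite. This cannot happen if every feature vector is a convex combination of sampled ones [10], [11], or, under a rank condition, along a sufficiently long ergodic trajectory [12].

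The closest work is that of Falconi, Martinelli and Lygeros [13]. They characterize boundedness by a conic condition on the data. For linear quadratic policy evaluation, they construct datasets and objectives that satisfy it. Martinelli *et al.* [14] extend the choice of objective to nonlinear systems through a moment-matching test.

By duality, boundedness is a question about positive cubature on prescribed nodes. Such cubature is well studied for regular measures [15], [16], but the measure that arises here is singular. General bounds in terms of half-space depth [17] leave a gap of order $r$.

### B. Motivations

The experiments in [9], [13], [14] show that random sampling can require far more constraints than unknowns. These works do not say how many, or which properties of the system decide the number. Polynomial and stochastic systems are listed as open directions in [13]. The test of [14] comes with neither a guarantee that it can be passed nor an error bound.

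We study these questions when the system is fixed and the feature space grows, which is the regime needed for convergence on a general nonlinear problem. We find that an LP with a fixed objective behaves as if the dimension $d=n+m$ were replaced by a larger, computable number $d_\star$.

### C. Outline and Contributions

Section II specifies the smooth systems under study (Assumption 1) and defines $d_\star$.

Section III treats arbitrary continuous systems on a box and arbitrary continuous features that span the constants. Under a condition on the sample locations alone, two data-dependent objectives give bounded programs whose error is proportional to the best approximation error (Theorems 1 and 2). For polynomials of degree $k$, the condition holds with $O(k^d\log k)$ Chebyshev samples.

Section IV contains the main results, for the uniform objective and under Assumption 1.

- The LP of a policy becomes bounded at $k^{d_\star+o(1)}$ Chebyshev samples, or at $k^{\max\{d_\star,2d\}+o(1)}$ uniform samples (Theorem 3).
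- If the optimal solution is smooth and nondegenerate, the same thresholds separate polynomially large from superpolynomially small error in the optimal LP (Theorem 4).
- For $C^s$ costs, the best worst-case convergence order of the value of a policy LP lies between $s/d_\star$ and $(s+d)/d_\star$. This holds for Chebyshev samples, over all features and regularizers chosen independently of the observed costs. A data-dependent objective attains order $s/d$, up to a logarithm (Theorem 5).

Section V evaluates the exponent in examples.

### D. Notation

We write $\|\cdot\|$ for the sup norm and $\operatorname{dist}(q,S)=\min_{p\in S}\|q-p\|$. The oscillation over a set $D$ is $\operatorname{osc}_D=\max_D-\min_D$, and $\operatorname{avg}_B$ is the Lebesgue average over $B$. The positive and negative parts $y_\pm\ge0$ are taken entrywise. For a multi-index $\alpha$, $h^\alpha=\prod_jh_j^{\alpha_j}$. Boxes are axis-parallel in the coordinates in use.

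Constants $C$ may depend on the system and on fixed auxiliary parameters, but not on $k$, $N$, the time $t$ or the scale $R$. "With high probability" means with probability tending to one.

## II. Background on Dynamic Programming

### A. General formulation

Let $X=[-1,1]^n$, $U=[-1,1]^m$ and $Z=X\times U$, with $n,m\ge1$ and $d=n+m$. A pair $z=(x,u)$ leads to the state $x^+=f(z,\xi)\in X$, where $f$ is continuous and the noise $\xi$ is i.i.d. over time and possibly absent. The stage cost $l:Z\to\mathbb R$ is continuous, and $\gamma\in(0,1)$.

For a measurable policy $\pi:X\to U$, define
$$Pq(z)=\mathbb E\,q(x^+,\pi(x^+)),\qquad F_\pi q=l+\gamma Pq,\qquad Fq(z)=l(z)+\gamma\,\mathbb E\min_{w\in U}q(x^+,w).$$
Both $F_\pi$ and $F$ are monotone $\gamma$-contractions. Their fixed points are $q_\pi$ and $q^*$, and $q^*=q_{\pi^*}$ for a policy $\pi^*$ that minimizes $q^*(x,\cdot)$.

A finite measure $c\ge0$ on $Z$ has the occupation measure $\mu=\sum_{t\ge0}\gamma^tcP^t$. If $e$ is bounded and $g=e-\gamma Pe$, then $e=\sum_t\gamma^tP^tg$. Hence
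$$\int e\,dc=\int g\,d\mu,\qquad \int|e|\,dc\le\int|g|\,d\mu. \tag{1}$$

### B. Smooth nonlinear problem

The following assumption is not needed until Section IV.

**Assumption 1.** The dynamics are $x^+=f(z)+\xi$, the maps $f$ and $\pi$ are $C^\infty$, and all successor pairs $(x^+,\pi(x^+))$ lie in a compact subset of the interior of $Z$. Moreover, one of the following holds.

- **(D)** $\xi=0$, and $Df$ has rank $n$ on $Z$. The closed loop $f_\pi(x)=f(x,\pi(x))$ has an invertible Jacobian on $X$. It has an equilibrium $x^\circ$ that attracts all of $X$, and the eigenvalues of $Df_\pi(x^\circ)$ lie in the open unit disc.
- **(S)** $\xi$ takes values in a closed cube centered at the origin, on which it has a smooth, strictly positive density.

Write $\gamma=e^{-\beta}$. In case (D), let $e^{-\lambda_1},\dots,e^{-\lambda_n}$ be the moduli of the eigenvalues, and set
$$\omega(\tau)=\beta\tau+\sum_{i=1}^n(1-\lambda_i\tau)_+,$$
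$$a=\min_{\tau\ge0}\omega(\tau),\qquad a_j=\min_{\tau\ge0}\big[\omega(\tau)+2(\lambda_j\tau-1)_+\big]\quad(j\le n). \tag{2}$$
In case (S), set $a=a_1=\dots=a_n=n$. The *effective dimension* is
$$\boxed{\,d_\star=d+\frac{m(d-a)}2+\frac12\sum_{j=1}^n(a_j-a).\,} \tag{3}$$
Since $0<a\le a_j\le n$, we always have $d_\star\ge d+m^2/2$.

For the input directions $n<j\le d$ we put $a_j=d$. Then
$$d_\star=\sum_{j=1}^d\sigma_j,\qquad \sigma_j:=1+\frac{a_j-a}{2}\ge1 .$$

## III. The Linear Programming Approach to Dynamic Programming

### A. Approximate linear programs

Let $S$ be the span of continuous features $\Phi=(\Phi_1,\dots,\Phi_r)$, and suppose that it contains the constants. Let $S_k$ denote the polynomials of total degree at most $k$.

At each point of $D=\{z_1,\dots,z_N\}$ we observe the cost $l_i=l(z_i)$ and the transition. For stochastic systems we assume that the expectations at these points are available exactly. The two programs of interest are
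$$\sup_{q\in S}\int q\,dc\quad\text{s.t.}\quad q(z_i)\le F_\pi q(z_i),\quad i\le N, \tag{4}$$
$$\sup_{q\in S}\int q\,dc\quad\text{s.t.}\quad q(z_i)\le Fq(z_i),\quad i\le N. \tag{5}$$
As in [13], the convex program (5) is called the optimal LP, and a program is *bounded* if its value is finite. Both programs are feasible, since a sufficiently negative constant satisfies the constraints.

The recession cone of (4) is
$$\mathcal C_\pi=\{e\in S:\ (e-\gamma Pe)(z_i)\le0,\ i\le N\}.$$
Program (4) is bounded exactly when $\int e\,dc\le0$ on $\mathcal C_\pi$. This is the primal form of [13, Theorem 1]. A margin in this inequality also gives accuracy, through the constant-shift argument of [3].

**Proposition 1.** Suppose that
$$\int e\,dc\le-\frac13\int|e|\,dc\qquad\text{for all }e\in\mathcal C_\pi. \tag{6}$$
Then (4) is bounded, and every optimizer $\hat q$ satisfies
$$\int|\hat q-q_\pi|\,dc\le\frac{14\,c(Z)}{1-\gamma}\operatorname{dist}(q_\pi,S). \tag{7}$$
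If $\pi=\pi^*$, the same conclusions hold for (5).

*Proof.* Let $p\in S$ attain $\Delta=\operatorname{dist}(q_\pi,S)$, and put $b=(1+\gamma)\Delta/(1-\gamma)$. Since $\|p-F_\pi p\|\le(1+\gamma)\Delta$, the function $p-b$ is feasible and $p+b\ge F_\pi(p+b)$.

For any feasible $q$, it follows that $e=q-p-b\in\mathcal C_\pi$. By (6), the objective is at most $\int(p+b)\,dc$. If $q$ does at least as well as $p-b$, then $\int e\,dc\ge-2b\,c(Z)$, so $\int|e|\,dc\le6b\,c(Z)$. This gives (7), because $7b+\Delta\le14\Delta/(1-\gamma)$.

When $\pi=\pi^*$, the function $p-b$ is also feasible for (5), and every point feasible for (5) is feasible for (4). The same argument therefore applies. ∎

Let $\eta\in[0,\infty]$ be the least number such that
$$\max_Zp\le\max_Dp+\eta\operatorname{osc}_Dp\qquad\text{for all }p\in S. \tag{8}$$

**Assumption 2.** $\gamma\eta\le(1-\gamma)/5$.

This condition does not involve the dynamics. The case $\eta=0$ is the core-set condition of [10], [11]. A similar relaxation is used for value iteration in [18].

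For polynomials, the condition follows from the classical grid argument of [19]. Write $z=\cos\theta$ coordinatewise, with $\theta\in[0,\pi]^d$. The *Chebyshev law* is the law of $z$ when $\theta$ is uniform.

**Proposition 2.** Let $S=S_k$. Assumption 2 holds if every $\theta$ is within $\ell_\infty$-distance $h$ of the angle of a data point, where $(kh)^2\le(1-\gamma)/2$. In particular, it holds for a grid of $O(k^d)$ points, and with high probability for $N\ge Ck^d\log k$ Chebyshev samples.

*Proof.* Restrict $p\circ\cos$ to the line through a maximizer and a nearest data angle, placing these at parameters $0$ and $1$. The restriction has exponential type at most $kh$ and zero derivative at $0$. By Bernstein's inequality, its second derivative is bounded by $(kh)^2\operatorname{osc}_Zp/2$. Thus
$$\max_Zp-\max_Dp\le\tfrac{1-\gamma}{8}\operatorname{osc}_Zp.$$
Applying this to $\pm p$ gives $\operatorname{osc}_Zp\le\frac43\operatorname{osc}_Dp$, so $\eta\le(1-\gamma)/6$. The last claim follows from a union bound over grid cells. ∎

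### B. A data-dependent objective for $q_\pi$

The idea of adapting $c$ to the data comes from [13], [14]. The following choice is explicit.

> **Algorithm 1.** Given a probability row vector $c_0\in\mathbb R^N$:
> 1. For each $i$, let the $i$th row of $W$ have least $\ell_1$ norm subject to $\sum_jW_{ij}\Phi(z_j)=P\Phi(z_i)$.
> 2. Set $H=\gamma(I-\gamma W_+)^{-1}W_-$ and $c=c_0(I-2H)^{-1}$.
> 3. Solve (4) with the measure $\sum_ic_i\delta_{z_i}$.

**Theorem 1.** Under Assumption 2, Algorithm 1 is well defined and its LP is bounded, for every system and policy of Section II-A. Every optimizer satisfies
$$\sum_ic_{0,i}\,|\hat q(z_i)-q_\pi(z_i)|\le\frac{28}{1-\gamma}\operatorname{dist}(q_\pi,S).$$

*Proof.* Let $\mathcal K=\operatorname{conv}\Phi(D)$. By comparison of support functions, (8) says that $\Phi(Z)\subset(1+\eta)\mathcal K-\eta\mathcal K$. This compact convex set therefore contains each $P\Phi(z_i)$. So $W$ exists, and its rows have $\ell_1$ norm at most $1+2\eta$. They sum to one because $1\in S$.

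Consequently $W_+\mathbf 1\le(1+\eta)\mathbf 1$ and $W_-\mathbf 1\le\eta\mathbf 1$. Neumann series now give
$$H\ge0,\qquad H\mathbf 1\le\tfrac14\mathbf 1,\qquad c\ge c_0,\qquad c\mathbf 1\le2.$$

Let $e\in\mathcal C_\pi$ and $y=(e(z_i))_i$. From $y\le\gamma Wy$ we obtain $y_+\le\gamma W_+y_++\gamma W_-y_-$, and hence $y_+\le Hy_-$. Since $c=c_0+2cH$, it follows that $cy_+\le\frac12cy_-$. This is (6), and Proposition 1 applies. ∎

### C. A data-dependent objective for $q^*$

Algorithm 1 needs the policy. The next method does not, and it controls the error uniformly. It keeps the sampled Bellman constraints and varies the objective, at the price of $N$ programs per sweep.

> **Algorithm 2.** Let $\tilde{\mathcal F}$ be the feasible set of (5), and let $y^0=0\in\mathbb R^N$.
> 1. In sweep $t=0,1,\dots$, compute for each $j\le N$
> $$y^{t+1}_j=\sup_{q\in\tilde{\mathcal F}}\Big[q(z_j)+\tfrac14\min_i\big(q(z_i)-y^t_i\big)\Big].$$
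> 2. After $t$ sweeps, return $\hat q\in S$ minimizing $\max_i|\hat q(z_i)-y^t_i|$.

**Theorem 2.** Under Assumption 2, all these programs are bounded for every system of Section II-A, and
$$\|\hat q-q^*\|\le(1+2\eta)\Big(\frac{10\operatorname{dist}(q^*,S)}{1-\gamma}+2\cdot4^{-t}\|q^*\|\Big).$$
The same holds for $q_\pi$ if $\tilde{\mathcal F}$ is the feasible set of (4).

*Proof.* Take $p,\Delta,b$ as in Proposition 1, with $q^*$ in place of $q_\pi$. Put $\bar\eta=(1-\gamma)/(5\gamma)$. For $q\in\tilde{\mathcal F}$, let $\overline e$ and $\underline e$ be the maximum and minimum of $q-q^*$ on $D$. The constraints and (8), applied to $q-p$, give
$$\overline e\le\gamma\sup_Z(q-q^*)\le\gamma\big[\overline e+\bar\eta(\overline e-\underline e)+2(1+\bar\eta)\Delta\big].$$
Rearranging and using $\gamma(1+\bar\eta)\le1$, we get
$$\overline e+\tfrac14\underline e\le\frac{5\Delta}{2(1-\gamma)}.$$
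In the other direction, the feasible function $p-b$ is at least $q^*-2\Delta/(1-\gamma)$.

One sweep therefore moves the vector $y^*=(q^*(z_i))_i$ by at most $5\Delta/(2(1-\gamma))$. Replacing $y$ by $y'$ changes each objective by at most $\|y-y'\|/4$. So the sweep is finite everywhere and is a $\frac14$-contraction. It follows that
$$\|y^t-y^*\|\le\Delta_t:=4^{-t}\|q^*\|+\frac{10\Delta}{3(1-\gamma)}.$$

On $D$ we have $|\hat q-p|\le2(\Delta_t+\Delta)$. By (8), this bound extends to $Z$ with a factor $1+2\eta$. Adding $\|p-q^*\|=\Delta$ proves the claim. The proof for $q_\pi$ is identical. ∎

Assumption 2 cannot be weakened by more than a factor of five, whatever method is used. The argument is in the spirit of [20].

**Proposition 3.** Suppose that $S\supset S_2$ and $\gamma\eta>1-\gamma$. Then there are two deterministic problems with identical data on $D$ whose optimal $q$-functions are distinct elements of $S$.

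*Proof.* By the definition of $\eta$, some $p\in S$ has $\operatorname{osc}_Dp<\gamma\operatorname{osc}_Zp$. Choose $z^j=(x^j,u^j)$, $j=1,2$, with $x^1\ne x^2$ and $\gamma(p(z^2)-p(z^1))>\operatorname{osc}_Dp$. After adding a constant to $p$, we have $\gamma p(z^1)<p(z_i)<\gamma p(z^2)$ for all $i$.

Let $\psi$ be affine with $\psi(x^j)=u^j$. Set
$$q_1=M|u-\psi(x)|^2,\qquad q_2=q_1+p,\qquad v_j(x)=\min_uq_j(x,u).$$
As $M\to\infty$, $(v_2-v_1)(x^j)\to p(z^j)$. For large $M$, the intermediate value theorem gives states $x_i^+$ with $\gamma(v_2-v_1)(x_i^+)=p(z_i)$.

Take a continuous $f:Z\to X$ with $f(z_i)=x_i^+$. The two costs $q_j-\gamma v_j\circ f$ agree on $D$, and their optimal $q$-functions are $q_1$ and $q_2$. ∎

## IV. Smooth Nonlinear Problem

From now on, $c$ is the uniform probability measure on $Z$. The points $z_i$ are independent with law $\nu$, which is either the Chebyshev law or the uniform law. Put
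$$d_\nu=d_\star\ \ \text{(Chebyshev)},\qquad d_\nu=\max\{d_\star,2d\}\ \ \text{(uniform)}.$$

### A. Approximate linear program for $q_\pi$

**Theorem 3.** Let Assumption 1 hold, let $S=S_k$, and fix $\varepsilon_0>0$. The following hold with high probability as $k\to\infty$, simultaneously for all stage costs.

1. If $N\le k^{d_\nu-\varepsilon_0}$, then (4) is unbounded.
2. If $N\ge k^{d_\nu+\varepsilon_0}$, then (6) holds. Hence (4) is bounded and every optimizer satisfies (7).

The proof is in Appendix C. The source of the exponent is as follows. After one step, all occupation mass lies on the graph of $\pi$. In case (D) it then collapses toward the equilibrium, at different speeds in different directions.

Polynomials of degree $k$ resolve cubes of side $1/k$. The heaviest such cube carries mass about $k^{-a}$, with standard deviation about $k^{-\sigma_j}$ in direction $j$. Nonnegative weights on the data can reproduce these moments only if a sample falls in a box with roughly those side lengths. That box has volume $k^{-d_\star}$.

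The larger part of the proof shows that no other location, time or combination of directions demands more data. The term $2d$ for uniform sampling comes from the corners of $Z$.

### B. Approximate linear program for $q^*$

**Assumption 3.** Assumption 1 holds for $\pi=\pi^*$, and $q^*\in C^\infty(Z)$. For some $b_0>0$,
$$q^*(x,w)\ge q^*(x,\pi^*(x))+b_0|w-\pi^*(x)|^2\qquad\text{on }Z.$$

**Theorem 4.** Let Assumption 3 hold, let $S=S_k$, compute $d_\nu$ for $\pi^*$, and fix $\varepsilon_0>0$. The following hold with high probability as $k\to\infty$.

1. If $N\le k^{d_\nu-\varepsilon_0}$, the value of (5), possibly infinite, is at least $\int q^*dc+k^{-6d-6}$.
2. If $N\ge k^{d_\nu+\varepsilon_0}$, then (5) has optimizers, and they satisfy (7). Their error is $O(k^{-A})$ for every $A$, and it is zero if $q^*\in S_k$.

*Proof.* Jackson's theorem gives $\operatorname{dist}(q^*,S_k)=O(k^{-A})$ for every $A$. Part 2 then follows from Theorem 3 and Proposition 1. Optimizers exist because the proof of that proposition bounds a nonempty closed superlevel set in $L^1(c)$.

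For part 1, Appendix C constructs, with high probability, a polynomial $e\in S_k$ such that
$$\max_i(e-\gamma Pe)(z_i)\le-\tfrac{1-\gamma}4k^{-2d},\qquad\int e\,dc\ge\tfrac14k^{-2d},\qquad\|\nabla e\|\le Ck^{d+2}. \tag{9}$$
For any $C^1$ function $\varphi$, quadratic growth and completion of the square give
$$F(q^*+\varphi)\ge q^*+\gamma P\varphi-C\|\nabla\varphi\|^2. \tag{10}$$
Let $p\in S_k$ be a best approximation of $q^*$, and set $q=p+\vartheta e$ with $\vartheta=k^{-4d-5}$. By (9) and (10), for large $k$,
$$(q-Fq)(z_i)\le-\tfrac{1-\gamma}4\vartheta k^{-2d}+C\vartheta k^{-2d-1}+2\|p-q^*\|\le0.$$
So $q$ is feasible, and $\int(q-q^*)\,dc\ge\frac14k^{-6d-5}-\|p-q^*\|\ge k^{-6d-6}$. ∎

### C. Other features and regularizers

Call an estimate $\hat J$ of $J=\int q_\pi\,dc$ *monotone* if it depends on $l$ only through $l_1,\dots,l_N$ and is nondecreasing in each of them. It may depend arbitrarily on the sample locations and on the dynamics.

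The values of (4) and (5) are monotone. They remain so if $S$ is replaced by any set of functions, a penalty is added, or the constraints are softened. The only requirement is that these choices do not depend on the observed costs.

**Theorem 5.** Let Assumption 1 hold. Fix an integer $s\ge1$ and $\varepsilon_0>0$, and measure errors in the worst case over $\|l\|_{C^s}\le1$. The following hold with high probability as $N\to\infty$.

1. For either sampling law, every monotone estimate has error $|\hat J-J|\ge N^{-(s+d)/d_\star-\varepsilon_0}$.
2. For Chebyshev samples and a suitable $k$, program (4) with $S=S_k$ has error $\int|\hat q-q_\pi|\,dc\le N^{-s/d_\star+\varepsilon_0}$.
3. For Chebyshev samples and a suitable $k$, Algorithm 2 with $O(\log N)$ sweeps has error $\|\hat q-q_\pi\|\le C(N/\log N)^{-s/d}$.

If Assumption 3 holds and $s\ge d+3$, part 1 also holds for $J=\int q^*dc$. In that case the worst case is over the unit $C^s$ ball around the given cost.

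*Proof.* Take $g$ from Lemma B.3, with $\varepsilon$ small and $R$ defined by $NR^{d_\star-d\varepsilon}=N^{-\varepsilon}$. With high probability, $g\le0$ on $D$. The function $\tilde g=R^{s+d-a}g/C_s$ satisfies
$$\|\tilde g\|_{C^s}\le1,\qquad\int\tilde g\,d\mu\ge R^{s+d+\varepsilon}/C.$$
Changing the cost from $0$ to $\tilde g$ raises $J$ by $\int\tilde g\,d\mu$, but cannot raise a monotone estimate. One of the two errors is therefore at least half this amount. Taking $\varepsilon$ small proves part 1.

By Lemma B.1 and Jackson's theorem, $\operatorname{dist}(q_\pi,S_k)\le Ck^{-s}$ uniformly in $l$. Part 2 follows from Theorem 3 with $k=\lfloor N^{1/(d_\star+\varepsilon)}\rfloor$. Part 3 follows from Proposition 2 and Theorem 2, with $k$ a small multiple of $(N/\log N)^{1/d}$.

For the last claim, change the cost from $l$ to $l+\tilde g$, and put $\varphi=\sum_t\gamma^tP^t\tilde g$. Lemmas B.1 and B.3 give $\|\nabla\varphi\|\le CR^{s-1}$. By (10), $q^*+\varphi-CR^{2s-2}$ is a subsolution of the new Bellman equation, so it lies below the new optimal $q$-function. Since $2s-2\ge s+d+1$, the quantity $J$ again rises by at least $R^{s+d+\varepsilon}/C$. ∎

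Thus, once $s>d^2/(d_\star-d)$, Algorithm 2 converges polynomially faster than every monotone estimate.

## V. Examples

The numbers below are evaluations of (3), not simulations.

*Example 1.* In case (S), $d_\star=d+m^2/2$ regardless of $f$, $\pi$ and $\gamma$. In case (D), $\omega$ is convex with initial slope $\beta-\sum_i\lambda_i$. The same minimal value therefore occurs exactly when $\gamma\le|\det Df_\pi(x^\circ)|$.

At the other extreme, $a\le\beta/\min_i\lambda_i$, which tends to zero as $\gamma\to1$. Hence $\liminf_{\gamma\to1}d_\star\ge d(1+m/2)$. With light discounting, an LP with $r$ unknowns thus needs roughly $r^{1+m/2}$ samples or more.

*Example 2.* Take $\gamma=0.95$ and poles evenly spaced in $[0.2,0.8]$, the values used in [13]. Every system satisfying Assumption 1(D) with these poles has the following exponents.

| $(n,m)$ | $a$ | $a_1,\dots,a_n$ | Unknowns | Chebyshev samples, uniform objective | Chebyshev samples, Algorithms 1–2 |
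|---|---|---|---|---|---|
| $(2,1)$ | $0.23$ | $0.23,\ 0.89$ | $k^3$ | $k^{4.72}$ | $k^3\log k$ |
| $(4,2)$ | $0.23$ | $0.23,\ 0.66,\ 1.25,\ 2.01$ | $k^6$ | $k^{13.39}$ | $k^6\log k$ |

Any pair $(f,\pi)$ satisfying Assumption 1 also yields instances of Theorem 4. For smooth $v$, the cost $l=v(x)+|u-\pi(x)|^2-\gamma\,\mathbb Ev(x^+)$ has $q^*=v(x)+|u-\pi(x)|^2$, so Assumption 3 holds.

## VI. Conclusions

For the smooth systems of Assumption 1, the amount of random data that bounds the polynomial LP with uniform objective has an explicit exponent. This exponent always exceeds the state-action dimension, because the occupation measure is singular. For sufficiently smooth costs, features and regularizers chosen independently of the costs cannot remove the loss. Adapting the objective to the data does remove it.

The thresholds concern fixed dimension and growing degree, and they are exact only up to factors $k^{o(1)}$. The gap between $s/d_\star$ and $(s+d)/d_\star$ in Theorem 5 remains open. So do deterministic closed loops with more complicated attractors, and stochastic constraints estimated from finitely many transitions.

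## Appendix A: Polynomial Estimates

We use three classical facts [21], [22]. Let $p\in S_k$ with $\|p\|=1$.

- *Bernstein.* The derivatives of order $j$ of $p\circ\cos$ are bounded by $k^j$. Hence those of $p$ are $O(k^j)$ on compact subsets of the interior of $Z$.
- *Markov.* The first partial derivatives of $p$ are bounded by $k^2$ on $Z$. Hence $\int|p|\,dc\ge k^{-2d}/C$.
- *Jackson.* For $\varphi\in C^s(Z)$, $\operatorname{dist}(\varphi,S_k)\le C_sk^{-s}\|\varphi\|_{C^s}$.

Fix $\varepsilon\in(0,\frac12)$ and an integer $K$ with $\varepsilon(K+1)\ge2d+2$. Put $R=k^{-1-\varepsilon}$ and $\kappa=k^{-2d-2}$. A function is *$k$-regular* if its derivatives of each order $j\le K+1$ are bounded by $Ck^j$. Let $\mathcal A$ be the set of nonzero multi-indices $\alpha$ with $|\alpha|\le K$ and all entries even.

**Lemma A.1.** There is an integer $M=M(d,K)$ with the following property. Let $\varphi$ be $k$-regular on a box $B$ of dimension at most $d$, with center $\zeta$ and half-sides $\ell_j\le R$. Let $B'$ be the concentric box with sides half as long. Then
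$$\ell^\alpha\sup_B|\partial^\alpha\varphi|\le C(\operatorname{avg}_B|\varphi|+\kappa),\qquad|\alpha|\le K. \tag{A.1}$$
Now cut each side of $B$ into $M$ equal parts. If every resulting sub-box contains a point where $\varphi\le0$, then
$$\sup_B\varphi\le8^{-d-1}\operatorname{avg}_{B'}|\varphi|+C\kappa, \tag{A.2}$$
$$\varphi(\zeta)\le\sum_{\alpha\in\mathcal A}\ell^\alpha|\partial^\alpha\varphi(\zeta)|+C\kappa. \tag{A.3}$$

*Proof.* Rescale $B$ to have center $0$ and unit half-sides. Derivatives of order $K+1$ are then at most $C(kR)^{K+1}\le C\kappa$. So $\varphi$ is within $C\kappa$, in $C^K$ norm, of its Taylor polynomial of degree $K$. Equivalence of norms on such polynomials gives
$$\|\varphi\|_{C^K}\le C_0(d,K)\operatorname{avg}_{B'}|\varphi|+C\kappa.$$
This proves (A.1). The mean value theorem then gives (A.2) for $M$ large.

By (A.2), $\operatorname{avg}_B\varphi=2\operatorname{avg}_B\varphi_+-\operatorname{avg}_B|\varphi|\le C\kappa$. In the average of the Taylor polynomial, every monomial with an odd exponent vanishes. What remains is $\varphi(0)$ plus the derivatives indexed by $\mathcal A$, with coefficients in $(0,1)$. This proves (A.3). ∎

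Let $\varphi$ be $k$-regular on a fixed cube $\Omega$. Summing (A.1) over a partition into cubes of half-side between $R/2$ and $R$ gives
$$\int_\Omega|\partial^\alpha\varphi|\le CR^{-|\alpha|}\Big(\int_\Omega|\varphi|+\kappa\Big). \tag{A.4}$$

## Appendix B: The Occupation Measure

Let Assumption 1 hold. For $t\ge1$, let $\rho_t$ be the law of $x_t$ when $z_0\sim c$ and $\pi$ is applied afterwards. We identify $\rho_t$ with its lift to the graph of $\pi$, so that
$$\mu=c+\sum_{t\ge1}\gamma^t\rho_t .$$
In case (D), $x_t=\Psi_t(z_0)$ with $\Psi_t=f_\pi^{\,t-1}\circ f$, and we put $\Lambda=\sum_j\lambda_j$. Compactness and asymptotic stability imply that $\Psi_t\to x^\circ$ uniformly.

**Lemma B.1.** For every $s$, $\sup_t\|P^tg\|_{C^s}\le C_s\|g\|_{C^s}$. In case (D), also $\sup_t\|\Psi_t\|_{C^s}<\infty$.

*Proof.* In case (D), choose a norm in which $Df_\pi$ is a uniform strict contraction near $x^\circ$. By the chain rule, $D^s\Psi_{t+1}$ equals $Df_\pi(\Psi_t)D^s\Psi_t$ plus terms involving only lower derivatives of $\Psi_t$. By induction on $s$, those terms are bounded uniformly in $t$. Hence $D^s\Psi_t$ is bounded as well. Finally, $P^tg=g(\Psi_t,\pi\circ\Psi_t)$.

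In case (S), one integration by parts in $\xi$, keeping the boundary terms, gives $\|Pg\|_{C^s}\le C_s\|g\|_{C^{s-1}}$ for $s\ge1$. Together with $\|Pg\|\le\|g\|$, this proves the claim. ∎

**Lemma B.2.** In case (D), $\rho_t$ has density at most $Ce^{\Lambda t}$. There are smooth coordinates $y$, centered at $x^\circ$ on a bounded neighborhood $V$, with the following property. For each $\delta>0$ there is $C$ such that, for all $t\ge1$:

- the part of $\rho_t$ in $V$ is supported in $B_t^+=\{|y_j|\le Ce^{-(\lambda_j-\delta)t},\ j\le n\}$;
- $\rho_t$ has density at least $e^{\Lambda t}/C$ on $B_t^-=\{|y_j|\le e^{-(\lambda_j+\delta)t}/C,\ j\le n\}$.

*Proof.* Split $Df_\pi(x^\circ)$ into real blocks $A_b$ whose eigenvalues have modulus $e^{-\bar\lambda_b}$, with $\bar\lambda_1<\bar\lambda_2<\cdots$. Give the coordinate $y_j$ weight $\lambda_j$.

The Poincaré–Dulac theorem [23] removes all nonresonant monomials, up to any fixed degree $K_0$, by a polynomial change of coordinates. A resonant monomial in block $b$ has weight $\bar\lambda_b$. If it is nonlinear, it can involve only earlier blocks. Taking $K_0>\max\lambda_j/\min\lambda_j$, block $b$ of $f_\pi$ becomes
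$$A_by^{(b)}+Q_b(y^{(1)},\dots,y^{(b-1)})+O(|y|^{K_0+1}),$$
where $Q_b$ is homogeneous of weight $\bar\lambda_b$.

Fix a small $\delta'>0$. Choose norms on the blocks such that $|A_by^{(b)}|/|y^{(b)}|$ lies between $e^{-\bar\lambda_b(1+\delta')}$ and $e^{-\bar\lambda_b(1-\delta')}$. Put $\langle y\rangle=\max_b|y^{(b)}|^{1/\bar\lambda_b}$.

Multiply the block norms by small constants, successively for $b=2,3,\dots$. This makes each $|Q_b|$ at most an arbitrarily small multiple of $\langle y\rangle^{\bar\lambda_b}$. The remainder is $o(\langle y\rangle^{\bar\lambda_b})$. Therefore, near the origin,
$$e^{-1-2\delta'}\langle y\rangle\le\langle f_\pi(y)\rangle\le e^{-1+2\delta'}\langle y\rangle .$$
The map $f_\pi$ is locally invertible. So for all small $\varrho$, it maps $\{\langle y\rangle\le\varrho\}$ injectively onto a set lying between the sublevel sets of radii $e^{-1-2\delta'}\varrho$ and $e^{-1+2\delta'}\varrho$. Orbits in such a set converge exponentially, so $|\det Df_\pi^{\,t}|$ is within a constant factor of $e^{-\Lambda t}$ there.

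Each $\Psi_t$ is a submersion on the compact set $Z$, so each $\rho_t$ has bounded density. After finitely many steps, its support lies in one of the small sublevel sets above. Pushing forward from that time gives the density upper bound and $B_t^+$.

Finally, $x^\circ$ is the image under the submersion $f$ of an interior point of $Z$. Hence the density of $\rho_1$ is bounded below near $x^\circ$. Pushing this part forward gives $B_t^-$. ∎

For small $R$, put $L=\log(1/R)$ and $T=(2d+2)L/\beta$, so that $\gamma^T=R^{2d+2}$. The function $\omega$ enters through the identity
$$\gamma^te^{\Lambda t}\prod_{j\le n}\min\{R,e^{-\lambda_jt}\}=R^{\omega(t/L)}. \tag{B.1}$$
For $1\le t\le T$ and any cube $Q\subset V$ of half-side at most $2R$, Lemma B.2 gives
$$\gamma^t\rho_t(Q)\le CR^{\omega(t/L)-O(\delta)}. \tag{B.2}$$
Here and below, the constants in $O(\delta)$ do not depend on $\delta$.

In case (S), the densities of the $\rho_t$ are uniformly bounded. The density of $\rho_1$ is bounded below near $x^\circ:=f(0)$, and we take $y=x-x^\circ$.

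The next test function resembles those used to bound the covering radius of cubature nodes [24].

**Lemma B.3.** Fix $\varepsilon\in(0,\frac12)$. For all small $R$ there is $g\in C^\infty(Z)$, supported in a fixed compact subset of the interior, such that
$$\operatorname{vol}\{g>0\}\le CR^{d_\star-d\varepsilon},\qquad\int g\,d\mu\ge R^{a+\varepsilon},\qquad\|g\|_{C^s}\le C_sR^{a-d-s}\ \ (s\ge0).$$

*Proof.* Use the coordinates $\zeta=(y,u-\pi(x))$. Let $\chi$ be smooth with values in $[0,1]$, equal to one on $[-1,1]^d$ and supported in $[-2,2]^d$. Set
$$g=\chi(\zeta/R)\Big(1-\sum_{j=1}^d\frac{\zeta_j^2}{h_j^2}\Big),\qquad h_j=R^{\sigma_j-\varepsilon}.$$
The volume bound is immediate. The derivative bound follows from $(R/h_j)^2\le R^{a-d}$.

We first bound the mass from below. In case (D), let $\tau^\circ$ minimize $\omega$ and take $t=\lfloor\tau^\circ L\rfloor+1$. Since $\beta\tau^\circ\le n$, we have $t\le T$. The lower bound of Lemma B.2 and (B.1) give
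$$\int\chi(\zeta/R)\,d\mu\ge R^{a+O(\delta)}/C.$$
In case (S), the term $t=1$ gives the same bound.

Next we claim that, for every $j\le d$,
$$\int\chi(\zeta/R)\,\zeta_j^2\,d\mu\le CL\,R^{a_j+2-O(\delta)}.$$
The term $t=0$ contributes $O(R^{d+2})$, and it is the only term when $j>n$. For $j\le n$ in case (S), the other terms total $O(R^{n+2})$. For $j\le n$ in case (D), the times $t>T$ contribute $O(R^{2d+2})$. By (B.2) and the support bound, each time $1\le t=\tau L\le T$ contributes at most
$$CR^{\omega(\tau)+2+2(\lambda_j\tau-1)_+-O(\delta)}.$$
The claim now follows from (2).

Since $h_j^2=R^{2+a_j-a-2\varepsilon}$, we obtain
$$\int g\,d\mu\ge R^{a+O(\delta)}/C-CL\,R^{a+2\varepsilon-O(\delta)}.$$
Choosing $\delta$ small in terms of $\varepsilon$ completes the proof. ∎

## Appendix C: Proof of Theorem 3

Throughout, $\varepsilon$ is small in terms of $\varepsilon_0$, and $k$ is large.

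### Proof of part 1 and of (9)

Suppose first that $N\le k^{d_\star-\varepsilon_0}$. Take $g$ from Lemma B.3 with $R=k^{-1+\varepsilon}$. Both sampling densities are bounded on its support, and $NR^{d_\star-d\varepsilon}\to0$. So $g\le0$ on $D$ with high probability.

Let $e_0=\sum_t\gamma^tP^tg$. Lemma B.1 and Jackson's theorem give $\operatorname{dist}(e_0,S_k)\le C_sk^{d-\varepsilon s}$ for all $s$. Using (1), we have for every $A$
$$(e_0-\gamma Pe_0)|_D\le0,\quad\int e_0\,dc\ge k^{-2d},\quad\|e_0\|\le Ck^d,\quad\operatorname{dist}(e_0,S_k)=O(k^{-A}). \tag{C.1}$$

Suppose instead that $\nu$ is uniform and $N\le k^{2d-\varepsilon_0}$. With the same $R$, put $e_0(\cos\theta)=\prod_j\chi_1(\theta_j/R)$, where $\chi_1\ge0$ is an even smooth bump equal to one near zero. This function is supported at a corner of $Z$, so $Pe_0=0$.

Its integral and the volume of its support are both of order $R^{2d}$. With high probability the support contains no sample. Truncating the cosine series of each factor at degree $\lfloor k/d\rfloor$ gives error $O(k^{-A})$. Thus (C.1) holds again.

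In either case, let $p\in S_k$ be a best approximation of $e_0$, and set $e=p-\frac12k^{-2d}$. Then (9) follows from (C.1) and Markov's inequality. In particular, $e\in\mathcal C_\pi$ and $\int e\,dc>0$, so (4) is unbounded. ∎

### Proof of part 2

Take $R=k^{-1-\varepsilon}$ and $K,\kappa,M$ as in Appendix A, and $L,T$ as in Appendix B. Put
$$h_j=R^{\sigma_j+\varepsilon},\qquad t_0=\lceil\delta L\rceil,$$
where $\delta$ will be chosen small in terms of $\varepsilon$ and $K$. We apply Lemma B.2 with parameter $\delta^2$.

We use two charts near the graph of $\pi$. In case (D) with $t>t_0$, the measure $\rho_t$ is supported close to $x^\circ$, and we use $(y,u-\pi(x))$. In all other cases we use $(x,u-\pi(x))$, near the compact set of successor pairs. In either chart, $c$ and $\nu$ have densities bounded above and below.

*Step 1: the sampling event.* Consider the event that each of the following contains a sample:

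- every box with half-sides $h_j/M$ in either chart;
- every cube of half-side $R/(2M)$ in the angle domain $[0,\pi]^d$.

Each such box contains a cell of a fixed grid with sides half as long, and there are $k^{O(1)}$ cells. A chart cell has probability at least $R^{d_\star+d\varepsilon}/C$. An angular cell has probability at least $R^d/C$ for the Chebyshev law and $R^{2d}/C$ for the uniform law. By a union bound, the event has high probability when $N\ge k^{d_\nu+\varepsilon_0}$. The rest of the proof is deterministic on this event.

Let $e\in\mathcal C_\pi$ with $\|e\|=1$, and put
$$g=e-\gamma Pe,\qquad G(x)=g(x,\pi(x)),\qquad\Gamma=\int|g|\,d\mu.$$
Then $g\le0$ on $D$. Successor pairs stay away from the boundary, so Bernstein's inequality makes $Pe$ $k$-regular on $Z$. Hence $g$ is $k$-regular in the angles and in both charts, uniformly in $e$. By (1) and Markov's inequality, $\Gamma\ge k^{-2d}/C$. Therefore
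$$\kappa\le CR^{2\varepsilon}\Gamma. \tag{C.2}$$
We will show that $\int g_+\,d\mu\le\Gamma/3$.

*Step 2: time zero.* Partition the angle domain into cubes $B$ of half-side between $R/2$ and $R$. In these coordinates, $c$ has density $2^{-d}\prod_j\sin\theta_j$. By concavity of the sine, its minimum on $B'$ is at least $4^{-d}$ times its maximum on $B$. Applying (A.2) on each cube and summing gives
$$\int g_+\,dc\le\tfrac18\int|g|\,dc+C\kappa. \tag{C.3}$$

*Step 3: reduction to a weighted derivative bound.* Let $1\le t\le T$. Apply (A.3) on the box with half-sides $h_j$ around each point of the support of $\rho_t$. This gives
$$\int g_+\,d\rho_t\le\sum_{\alpha\in\mathcal A}h^\alpha\int|\partial^\alpha g|\,d\rho_t+C\kappa. \tag{C.4}$$
Steps 4–6 prove that, for every $\alpha\in\mathcal A$,
$$\gamma^th^\alpha\int|\partial^\alpha g|\,d\rho_t\le CR^{2\varepsilon-O(\delta)}\,\Gamma. \tag{C.5}$$

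*Step 4: $\alpha$ involves an input direction.* The corresponding entry of $\alpha$ is at least two, and every $h_j\le R$. Hence $h^\alpha R^{-|\alpha|}\le R^{d-a+2\varepsilon}$. Apply (A.1) on the cube $Q(\zeta)$ of half-side $R$ centered at $\zeta$:
$$h^\alpha|\partial^\alpha g(\zeta)|\le CR^{d-a+2\varepsilon}\Big(R^{-d}\int_{Q(\zeta)}|g|\,dc+\kappa\Big).$$
Every cube of half-side $R$ has $\gamma^t\rho_t$-mass at most $CR^{a-O(\delta)}$. In case (D) with $t>t_0$, this follows from (B.2). Otherwise it follows from the density upper bounds and $a\le n$. Integrating in $\zeta$ and using Fubini's theorem and (C.2) proves (C.5).

In the remaining steps $\alpha$ involves only state directions, so $\partial^\alpha g=\partial^\alpha G$ on the graph.

*Step 5: case (S), or case (D) with $t\le t_0$.* In case (S), condition on $z_{t-1}$ and apply (A.4) to $\xi\mapsto G(f(z_{t-1})+\xi)$. The noise density is bounded above and below on its cube, so
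$$\int|\partial^\alpha G|\,d\rho_t\le CR^{-|\alpha|}\Big(\int|G|\,d\rho_t+\kappa\Big). \tag{C.6}$$

In case (D), the rank assumptions give $D\Psi_tD\Psi_t^\top\succeq C_1^{-t}I$. Let $Y_1,\dots,Y_n$ be the columns of $D\Psi_t^\top(D\Psi_tD\Psi_t^\top)^{-1}$, viewed as vector fields on $Z$. They satisfy
$$(\partial_jG)\circ\Psi_t=Y_j(G\circ\Psi_t).$$
By Lemma B.1, their derivatives up to order $K$ are bounded by $C_2^t$. Iterating the identity gives
$$|(\partial^\alpha G)\circ\Psi_t|\le C_3^t\sum_{|\alpha'|\le|\alpha|}|\partial^{\alpha'}(G\circ\Psi_t)|,$$
with $C_3$ independent of $\delta$. The function $G\circ\Psi_t$ is $k$-regular on $Z$, uniformly in $t$. So (A.4) yields (C.6) with an extra factor $C_3^{t_0}\le CR^{-O(\delta)}$.

In both cases, (C.5) follows from $h^\alpha R^{-|\alpha|}\le R^{2\varepsilon}$ and $\gamma^t\int|G|\,d\rho_t\le\Gamma$.

*Step 6: case (D) with $t>t_0$.* Now $\rho_t$ may be too thin to control the derivative, so we compare it with the law at an earlier time. Let $\tau_j$ attain the minimum defining $a_j$, and set
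$$\tau=t/L,\qquad\tau'=\min\big(\{\tau\}\cup\{\tau_j:\alpha_j\ne0\}\big),\qquad t'=\max\{1,\lfloor\tau'L\rfloor-t_0\}.$$
Then $t-t'\ge\delta L$ and $|t'-\tau'L|\le\delta L+2$.

In direction $j$, the ratio of the side of $B_t^+$ to that of $B_{t'}^-$ is at most $C^2e^{2\delta^2T-\lambda_j\delta L}$. For small $\delta$, this tends to zero. Hence $\operatorname{supp}\rho_t\subset\frac12B_{t'}^-$.

Let $\ell_j$ be the smaller of $R$ and the $j$th half-side of $\frac12B_{t'}^-$. Up to constant factors, and using (B.1),
$$\ell_j=R^{1+(\lambda_j\tau'-1)_++O(\delta)},\qquad\gamma^{t'}e^{\Lambda t'}\prod_j\ell_j=R^{\omega(\tau')+O(\delta)}.$$
For $y\in\operatorname{supp}\rho_t$, the box $B(y)$ with center $y$ and half-sides $\ell_j$ lies in $B_{t'}^-$. The density lower bound and (A.1) therefore give
$$\ell^\alpha|\partial^\alpha G(y)|\le CR^{-\omega(\tau')-O(\delta)}\,\gamma^{t'}\!\int_{B(y)}|G|\,d\rho_{t'}+C\kappa .$$
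Integrate against $\gamma^t\rho_t$, and use Fubini's theorem and (B.2):
$$\gamma^t\ell^\alpha\int|\partial^\alpha G|\,d\rho_t\le CR^{\omega(\tau)-\omega(\tau')-O(\delta)}\,\Gamma+C\kappa. \tag{C.7}$$

It remains to multiply by $h^\alpha/\ell^\alpha$. By (2),
$$\sigma_j=1+(\lambda_j\tau_j-1)_++\tfrac12(\omega(\tau_j)-a).$$
Whenever $\alpha_j\ne0$, we have $\tau'\le\tau_j$, and so
$$h_j/\ell_j\le CR^{\varepsilon+(\omega(\tau_j)-a)/2-O(\delta)}.$$
In particular, $h^\alpha/\ell^\alpha\le CR^{2\varepsilon-O(\delta)}$. If $\tau'=\tau$, this and (C.7) prove (C.5).

Otherwise $\tau'=\tau_j$ for some $j$ with $\alpha_j\ge2$. That coordinate supplies the additional factor $R^{\omega(\tau')-a}$. Since $\omega(\tau)\ge a$, inequality (C.5) follows again.

*Step 7: summation.* Choose $\delta$ so that the loss $O(\delta)$ in (C.5) is at most $\varepsilon$. Since $\|g\|\le2$, the times $t>T$ contribute at most $C\kappa$ to $\int g_+\,d\mu$. Combining (C.2)–(C.5) and recalling that $T=O(\log k)$, we obtain
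$$\int g_+\,d\mu\le\big(\tfrac18+CTR^\varepsilon\big)\Gamma\le\tfrac13\Gamma .$$
Finally, by (1),
$$\int e\,dc=2\int g_+\,d\mu-\Gamma\le-\tfrac13\Gamma\le-\tfrac13\int|e|\,dc .$$
This is (6), and Proposition 1 completes the proof. ∎

## References

[1] A. S. Manne, "Linear programming and sequential decisions," *Management Sci.*, vol. 6, 1960.

[2] P. J. Schweitzer and A. Seidmann, "Generalized polynomial approximations in Markovian decision processes," *J. Math. Anal. Appl.*, vol. 110, 1985.

[3] D. P. de Farias and B. Van Roy, "The linear programming approach to approximate dynamic programming," *Oper. Res.*, vol. 51, 2003.

[4] D. P. de Farias and B. Van Roy, "On constraint sampling in the linear programming approach to approximate dynamic programming," *Math. Oper. Res.*, vol. 29, 2004.

[5] M. Petrik, G. Taylor, R. Parr, and S. Zilberstein, "Feature selection using regularization in approximate linear programs for Markov decision processes," *ICML*, 2010.

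[6] V. V. Desai, V. F. Farias, and C. C. Moallemi, "Approximate dynamic programming via a smoothed linear program," *Oper. Res.*, vol. 60, 2012.

[7] P. Mohajerin Esfahani, T. Sutter, D. Kuhn, and J. Lygeros, "From infinite to finite programs: Explicit error bounds with applications to approximate dynamic programming," *SIAM J. Optim.*, vol. 28, 2018.

[8] R. Cogill, M. Rotkowitz, B. Van Roy, and S. Lall, "An approximate dynamic programming approach to decentralized control of stochastic systems," in *Control of Uncertain Systems*. Springer, 2006.

[9] A. Martinelli, M. Gargiani, and J. Lygeros, "Data-driven optimal control with a relaxed linear program," *Automatica*, vol. 136, 2022.

[10] C. Lakshminarayanan, S. Bhatnagar, and C. Szepesvári, "A linearly relaxed approximate linear program for Markov decision processes," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[11] R. Shariff and C. Szepesvári, "Efficient planning in large MDPs with weak linear function approximation," *NeurIPS*, 2020.

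[12] F. Lu, P. G. Mehta, S. P. Meyn, and G. Neu, "Convex analytic theory for convex Q-learning," *IEEE CDC*, 2022.

[13] L. Falconi, A. Martinelli, and J. Lygeros, "Data-driven optimal control via linear programming: Boundedness guarantees," *IEEE Trans. Autom. Control*, vol. 70, 2025; arXiv:2310.19563.

[14] A. Martinelli, L. Pezzetti, N. Schmid, F. Dörfler, and J. Lygeros, "Bounded linear programs for data-driven optimal control via moment-matching," arXiv:2608.24709, 2026.

[15] H. N. Mhaskar, F. J. Narcowich, and J. D. Ward, "Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature," *Math. Comp.*, vol. 70, 2001.

[16] G. Migliorati and F. Nobile, "Stable high-order randomized cubature formulae in arbitrary dimension," arXiv:1812.07761.

[17] S. Hayakawa, T. Lyons, and H. Oberhauser, "Estimating the probability that a given vector is in the convex hull of a random sample," *Probab. Theory Related Fields*, vol. 185, 2023.

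[18] A. Zanette, A. Lazaric, M. J. Kochenderfer, and E. Brunskill, "Limiting extrapolation in linear approximate value iteration," *NeurIPS*, 2019.

[19] H. Ehlich and K. Zeller, "Schwankung von Polynomen zwischen Gitterpunkten," *Math. Z.*, vol. 86, 1964.

[20] A. Zanette, "Exponential lower bounds for batch reinforcement learning: Batch RL can be exponentially harder than online RL," *ICML*, 2021.

[21] A. F. Timan, *Theory of Approximation of Functions of a Real Variable*. Pergamon, 1963.

[22] T. Bagby, L. Bos, and N. Levenberg, "Multivariate simultaneous approximation," *Constr. Approx.*, vol. 18, 2002.

[23] V. I. Arnold, *Geometrical Methods in the Theory of Ordinary Differential Equations*, 2nd ed., Ch. 5. Springer, 1988.

[24] V. A. Yudin, "Covering a sphere and extremal properties of orthogonal polynomials," *Discrete Math. Appl.*, vol. 5, 1995.
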